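# On the Riccati Perturbation Bounds for Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) corrects an approximate model with rollouts of the true system. Vemula, Sun, Likhachev and Bagnell compared it with optimal control on the misspecified model (MM) through two perturbation bounds for the finite horizon Riccati recursion. We give short proofs of both. Each rests on locating the image of a neighborhood of the optimal cost-to-go matrix. For MM, an order interval is mapped into an order interval, which gives the bound with a smaller constant and no smallness hypothesis. For ILC, a ball is mapped into a ball, and the Schwarz lemma gives the bound. The ILC theorem is false under a literal reading of its printed hypotheses. We prove its inequality on the largest possible ball under the positivity condition its authors intended, and with no positivity condition when the modeling errors are small. A scalar example shows that both bounds are tight.

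## 1. Introduction

An inaccurate model can be trusted outright (MM), or used only to compute corrections to trajectories observed on the real system (ILC). Vemula et al. (2021) compared these strategies on the finite horizon linear quadratic regulator (LQR). Their main result is a pair of recursive bounds on the error in the cost-to-go matrices, their Theorems 3 and 5. The MM bound has terms quadratic in the modeling error that the ILC bound lacks.

Most Riccati perturbation theory concerns the algebraic equation (Konstantinov et al., 1993; Mania et al., 2019; Newton et al., 2026). For the recursion, Vemula et al. (2021) and Shi et al. (2023) estimate the factors in exact identities for the difference of two solutions. Separately, the symmetric Riccati map is known to be nonexpansive in invariant metrics on positive definite matrices (Bougerol, 1993; Liverani and Wojtkowski, 1994; Lee and Lim, 2008). That theory does not cover ILC, whose iterates need not be symmetric. We know of no proof of the ILC bound other than the original one.

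Our first contribution is a proof of the MM bound for modeling errors of any size. The only estimate beyond the triangle inequality and a norm bound is the classical monotonicity argument behind nonexpansiveness in the metric of Thompson (1963).

The second contribution is a proof of the ILC bound. One inner product inequality shows that the nonsymmetric Riccati map is bounded on a complex ball, and the Schwarz lemma turns this into the perturbation estimate. The inequality is a passivity argument in the style of Zames (1966). Deriving contraction estimates from holomorphy is also classical (Earle and Hamilton, 1970). We claim only their application here.

The final contribution is to settle the hypotheses. Counterexamples show that the printed ILC theorem needs two corrections, so we do not prove it verbatim. We also include a short proof of the accompanying cost bound, whose printed constant omits a dependence on the control cost.

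## 2. Problem Setup

The system is $x_{t+1}=A_tx_t+B_tu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. Its cost is

$$V_0(x_0)=\sum_{t=0}^{H-1}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)+x_H^\top Q_fx_H .$$

Norms are Euclidean or spectral. For $P\succ0$, let $\lambda(P)$ be its least eigenvalue and $\kappa(P)=\|P\|/\lambda(P)$ its condition number. Whenever $I+SX$ is invertible, put

$$F_S(X)=X(I+SX)^{-1}.$$

This equals $(X^{-1}+S)^{-1}$ if $X$ is also invertible. The optimal cost-to-go matrices and gains are given by $P^\star_H=Q_f$ and

$$P_t^\star=Q+A_t^\top F_{B_tR^{-1}B_t^\top}(P^\star_{t+1})A_t,\qquad K_t^\star=-(R+B_t^\top P^\star_{t+1}B_t)^{-1}B_t^\top P^\star_{t+1}A_t .$$

The approximate model satisfies $\|A_t-\hat A_t\|\le\epsilon_A$ and $\|B_t-\hat B_t\|\le\epsilon_B$ for all $t$.

### 2.1. Optimal Control with the Misspecified Model

MM runs the same recursion on the model:

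$$P^{\mathsf{MM}}_H=Q_f,\qquad P_t^{\mathsf{MM}}=Q+\hat A_t^\top F_{\hat B_tR^{-1}\hat B_t^\top}(P^{\mathsf{MM}}_{t+1})\hat A_t .$$

### 2.2. Iterative Learning Control

Vemula et al. describe the limit of ILC by a mixed recursion, which we take as the definition:

$$P^{\mathsf{ILC}}_H=Q_f,\qquad P_t^{\mathsf{ILC}}=Q+\hat A_t^\top F_{B_tR^{-1}\hat B_t^\top}(P^{\mathsf{ILC}}_{t+1})A_t .$$

Here the existence of the inverse is part of what must be proved.

### 2.3. Assumptions

The first assumption is in force throughout. It makes every $P_t^\star$ and $P_t^{\mathsf{MM}}$ positive definite.

**Assumption 1.** $Q,Q_f,R\succ0$.

The second is used only for the cost bound.

**Assumption 2.** There is $\delta\in(0,1]$ with $\|A_t+B_tK_t^\star\|\le1-\delta$ for all $t$.

The third is used only for part (a) of the ILC bound.

**Assumption 3.** $x^\top B_tR^{-1}\hat B_t^\top x\ge0$ for all $x\in\mathbb R^n$ and all $t$.

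Vemula et al. assume that the eigenvalues of $B_tR^{-1}\hat B_t^\top$ have nonnegative real parts, and assert Assumption 3 as a consequence. This *eigenvalue condition* is in fact strictly weaker (Appendix D).

## 3. Main Results

We begin with the cost of an arbitrary linear controller $\hat K$ (proof in Appendix A).

**Theorem 1.** *Let $\Lambda=\max_t\|R+B_t^\top P^\star_{t+1}B_t\|$. If Assumption 2 holds and $\|B_t\|\|K_t^\star-\hat K_t\|\le\delta/2$ for all $t$, then*

$$\hat V_0(x_0)-V_0^\star(x_0)\le\Lambda\|x_0\|^2\sum_{t=0}^{H-1}e^{-\delta t}\|K_t^\star-\hat K_t\|^2 .$$

**Results for the misspecified model.** The MM bound needs no restriction on the errors (proof in Appendix C).

**Theorem 2.** *For all $\epsilon_A,\epsilon_B\ge0$ and $0\le t<H$,*

$$\begin{aligned}\|P_t^\star-P_t^{\mathsf{MM}}\|\le{}&\|A_t\|^2\|P^\star_{t+1}\|^2\|R^{-1}\|\left(2\|B_t\|\epsilon_B+\epsilon_B^2\right)+\|P^\star_{t+1}\|\left(2\|A_t\|\epsilon_A+\epsilon_A^2\right)\\&+\kappa(P^\star_{t+1})\,(\|A_t\|+\epsilon_A)^2\,\|P^\star_{t+1}-P^{\mathsf{MM}}_{t+1}\|.\end{aligned}\tag{1}$$

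**Results for iterative learning control.** The ILC bound holds under either of two hypotheses (proof in Appendix E).

**Theorem 3.** *The matrix $P_t^{\mathsf{ILC}}$ is well defined and*

$$\begin{aligned}\|P_t^\star-P_t^{\mathsf{ILC}}\|\le{}&\|A_t\|^2\|P^\star_{t+1}\|^2\|B_t\|\|R^{-1}\|\epsilon_B+\|A_t\|\|P^\star_{t+1}\|\epsilon_A\\&+c\,\|A_t\|(\|A_t\|+\epsilon_A)\,\|P^\star_{t+1}-P^{\mathsf{ILC}}_{t+1}\|\end{aligned}\tag{2}$$

*in each of the following cases.*

*(a) With $c=2\kappa(P^\star_{t+1})$, if Assumption 3 holds and $P^{\mathsf{ILC}}_{t+1}$ is defined and satisfies $\|P^\star_{t+1}-P^{\mathsf{ILC}}_{t+1}\|\le\lambda(P^\star_{t+1})$.*

*(b) With $c=4\kappa(P^\star_{t+1})$, for every $t<H$ and without Assumption 3, if $\epsilon_A,\epsilon_B$ are below a positive threshold that depends only on the true system and the costs.*

Both bounds are tight up to a factor determined by the true problem (proof in Appendix F).

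**Proposition 4.** *Take a scalar system with $A_t=a>0$ and $B_t=b>0$. Let $\hat A_t=a+\epsilon_A$ and $\hat B_t=b-\epsilon_B$, where $\epsilon_B\le b$, and write $p=P^\star_{t+1}$. In each of (1) and (2), if the error at time $t+1$ is at most $\max\{p,1/p\}$, then the right side is at most $4D^2$ times the left side, where $D=1+b^2R^{-1}(2p+1/p)$.*

## 4. Interpreting the Bounds

We compare these statements with the printed ones, writing $P=P^\star_{t+1}$.

**The MM bound.** Theorem 3 of Vemula et al. asserts (1) with some constant depending only on $P$, provided the error at time $t+1$ is at most $\|P\|^{-1}$. Our Theorem 2 removes the proviso.

**The radius in the ILC bound.** Their Theorem 5 asserts (2) under the same proviso. If $\lambda(P)\|P\|\ge1$, their ball lies inside ours. This covers the whole range in which their derivation of the constant applies, since it divides by $\|P\|^2-\kappa(P)$ and needs that number to be positive. It holds, for example, when $Q,Q_f\succeq I$, which a common rescaling of the costs always achieves. If $\lambda(P)\|P\|<1$, the printed statement is false. Indeed, for every $P$, no radius larger than $\lambda(P)$ admits any constant $c$ (Appendix D).

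**Positivity in the ILC bound.** The eigenvalue condition cannot replace Assumption 3 in part (a), even when the error at time $t+1$ is zero (Appendix D). If the printed theorem is instead read as a statement about sufficiently small modeling errors, part (b) proves it and makes the eigenvalue condition unnecessary. This matters because Assumption 3 is restrictive: for $d=1$ and $B_t\ne0$, it forces $\hat B_t$ to be parallel to $B_t$.

**The cost bound.** Their Theorem 1 has $d\Gamma^3$ in place of $\Lambda$, where $\Gamma=1+\max_t\{\|A_t\|,\|B_t\|,\|P_t^\star\|,\|K_t^\star\|\}$. Their proof uses $\Lambda\le\Gamma^3$. Whenever this holds, for example when $\|R\|\le\Gamma^2$, Theorem 1 gives their bound without the factor $d$. For large $R$ the printed bound fails (Appendix D).

## 5. Discussion

The difficult term in both Riccati bounds is the one that carries the error from time $t+1$ to time $t$. The original proof factors it through two resolvents by a matrix identity. It bounds these by two condition numbers using a lemma of Mania et al., and then removes the perturbed condition number with a perturbation theorem for inverses. For ILC, it also applies lemmas about positive semidefinite matrices to nonsymmetric ones.

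We keep their idea of splitting the error at an intermediate matrix, and replace that whole chain by one inclusion for each recursion (Lemmas 5 and 6). The condition number of a perturbed iterate never appears. Beyond elementary linear algebra and continuity, the only fact used is the one-variable Schwarz lemma. It would be interesting to find a version of Lemma 6 that contracts over many steps, since this could give ILC bounds uniform in the horizon.

## Appendix A. General Results

**Proof of Theorem 1.** We use the standard completion of squares, as in Fazel et al. (2018). Along the trajectory of $\hat K$, put $w_t=(\hat K_t-K_t^\star)x_t$. Then

$$x_t^\top Qx_t+u_t^\top Ru_t+x_{t+1}^\top P^\star_{t+1}x_{t+1}-x_t^\top P^\star_tx_t=w_t^\top(R+B_t^\top P^\star_{t+1}B_t)w_t\le\Lambda\|w_t\|^2 .$$

The left sides sum to $\hat V_0(x_0)-V_0^\star(x_0)$. Since $\|A_t+B_t\hat K_t\|\le1-\delta/2$, we have $\|x_t\|^2\le e^{-\delta t}\|x_0\|^2$, and the bound follows. ∎

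## Appendix B. Helpful Lemmas

Fix $t$ and drop it from the system and model matrices. Write

$$P=P^\star_{t+1},\quad p=\|P\|,\quad\lambda=\lambda(P),\quad\kappa=p/\lambda,\quad a=\|A\|,\quad b=\|B\|,\quad\rho=\|R^{-1}\| .$$

Let $\hat S$ be a real matrix such that, for some $0\le\gamma<1/2$,

$$x^\top\hat Sx\ge-\gamma\|x\|^2/p\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

Only Theorem 3(b) needs $\gamma>0$. Since $x^\top(P^{-1}+\hat S)x\ge(1-\gamma)\|x\|^2/p$, the matrix $P^{-1}+\hat S$ is invertible, and Cauchy–Schwarz gives

$$\|F_{\hat S}(P)\|\le p/(1-\gamma).\tag{4}$$

The first lemma treats the symmetric case.

**Lemma 5.** *If $\hat S\succeq0$ and $X\succ0$ are symmetric, then $\|F_{\hat S}(X)-F_{\hat S}(P)\|\le\kappa\|X-P\|$.*

**Proof.** With $\eta=\|X-P\|/\lambda$, we have $(1-\eta)P\preceq X\preceq(1+\eta)P$. Inversion reverses order, so $X^{-1}+\hat S\succeq(P^{-1}+\hat S)/(1+\eta)$. Inverting again gives the upper bound in

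$$(1-\eta)F_{\hat S}(P)\preceq F_{\hat S}(X)\preceq(1+\eta)F_{\hat S}(P).$$

The lower bound follows in the same way if $\eta<1$, and is trivial otherwise. By (4), the difference has norm at most $\eta p$. ∎

The second uses the Schwarz lemma: if $g$ is holomorphic near the closed unit disc, $g(0)=0$, and $|g|\le C$ on the disc, then $|g(\zeta)|\le C|\zeta|$ there.

**Lemma 6.** *If (3) holds and $\|X-P\|\le\lambda$, then $I+\hat SX$ is invertible and*

$$\|F_{\hat S}(X)-F_{\hat S}(P)\|\le\frac{2\kappa}{1-2\gamma}\|X-P\| .$$

**Proof.** Put $m=p/(1-2\gamma)$, and let $Z$ be any complex matrix with $\|Z-P\|\le\lambda$. For $y\in\mathbb C^n$, set $v=Zy$ and $z=y+\hat Sv=(I+\hat SZ)y$. Then

$$(v-Py)^*P^{-1}(v-Py)\le\lambda\|y\|^2\le y^*Py .$$

Expanding the left side gives $2\operatorname{Re}v^*y\ge v^*P^{-1}v\ge\|v\|^2/p$. Applying (3) to the real and imaginary parts of $v$, we obtain

$$2\operatorname{Re}v^*z\ge\|v\|^2/m,\qquad\text{equivalently}\qquad\|v-mz\|\le m\|z\| .$$

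If $z=0$, then $v=0$ and hence $y=0$. So $I+\hat SZ$ is invertible, $v=F_{\hat S}(Z)z$, and

$$\|F_{\hat S}(Z)-mI\|\le m .$$

Now suppose $X\ne P$, and let $\eta=\|X-P\|/\lambda\le1$. For unit vectors $u,w$, the rational function

$$g(\zeta)=u^*\left[F_{\hat S}\big(P+\zeta(X-P)/\eta\big)-F_{\hat S}(P)\right]w$$

has no pole on the closed unit disc, is bounded there by $2m$, and vanishes at $0$. Hence $|g(\eta)|\le2m\eta$, which is the claim. ∎

To apply the lemmas, set

$$(X,\hat S,\tilde A)=\begin{cases}(P^{\mathsf{MM}}_{t+1},\ \hat BR^{-1}\hat B^\top,\ \hat A)&\text{for MM},\\ (P^{\mathsf{ILC}}_{t+1},\ BR^{-1}\hat B^\top,\ A)&\text{for ILC}.\end{cases}$$

In both cases the next iterate is $\hat P_t=Q+\hat A^\top F_{\hat S}(X)\tilde A$. Let $S=BR^{-1}B^\top$, $G=F_S(P)$ and $W=F_{\hat S}(P)$. Then $\|G\|\le p$ by (4), and $W-G=G(G^{-1}-W^{-1})W=G(S-\hat S)W$. Therefore

$$\hat P_t-P_t^\star=A^\top G(S-\hat S)WA+\big(\hat A^\top W\tilde A-A^\top WA\big)+\hat A^\top\big(F_{\hat S}(X)-W\big)\tilde A.\tag{5}$$

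## Appendix C. Results for the Misspecified Model

**Proof of Theorem 2.** Here $\hat S\succeq0$, so $\|W\|\le p$. Also $\|S-\hat S\|\le\rho(2b\epsilon_B+\epsilon_B^2)$. Using Lemma 5 for the last one, the three terms of (5) have norms at most

$$a^2p^2\rho(2b\epsilon_B+\epsilon_B^2),\qquad p(2a\epsilon_A+\epsilon_A^2),\qquad\kappa(a+\epsilon_A)^2\|X-P\| .$$

Their sum is the right side of (1). ∎

## Appendix D. Note on the Assumptions

These examples justify the corrections in Section 4. No proof depends on them.

**The radius $\lambda(P)$ cannot be enlarged.** Fix any $P\succ0$, a unit eigenvector $v$ for $\lambda=\lambda(P)$, and $r>\lambda$. Take $H=2$, $R=1$, $Q=3P/4$, $Q_f=P$, and

$$A_0=\hat A_0=A_1=\tfrac12I,\quad\hat A_1=\tfrac12I-\tfrac{2r}{\lambda}vv^\top,\quad B_0=\hat B_0=\sqrt s\,v,\quad B_1=\hat B_1=0 .$$

Assumptions 1–3 and the eigenvalue condition hold. We have $P_1^\star=P$ and $P_1^{\mathsf{ILC}}=P-rvv^\top$, at distance $r$. With $\epsilon_A=2r/\lambda$ and $\epsilon_B=0$, the right side of (2) at $t=0$ does not depend on $s$. The left side is unbounded, because $P_0^\star\succ0$ and

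$$v^\top P_0^{\mathsf{ILC}}v=\frac{3\lambda}{4}-\frac{r-\lambda}{4\,(1-s(r-\lambda))}\to-\infty\qquad\text{as }s\uparrow\frac1{r-\lambda}.$$

The scalar case $P=1/2$, $r=1$ lies within the printed radius $\|P\|^{-1}=2$.

**The eigenvalue condition is not enough.** Take $H=1$, $R=1$, $Q=Q_f=I_2$, and

$$A=\tfrac12I,\qquad\hat A=4I,\qquad B=(1,0)^\top,\qquad\hat B=(1,1)^\top .$$

The eigenvalues of $B\hat B^\top$ are $0$ and $1$, and the error at time $1$ is zero. With $\epsilon_A=7/2$ and $\epsilon_B=1$, the right side of (2) equals $2$ for every $c$. However,

$$P_0^{\mathsf{ILC}}-P_0^\star=2\begin{pmatrix}1/2&-1/2\\0&1\end{pmatrix}-\frac14\begin{pmatrix}1/2&0\\0&1\end{pmatrix}$$

has second column $(-1,7/4)^\top$, of norm $\sqrt{65}/4>2$.

**The cost bound must depend on $R$.** Take a scalar system with $H=1$, $A=0$, $B=Q=Q_f=x_0=1$ and $\hat K=1/2$. Then $K^\star=0$, $\delta=1$ and $\Gamma=2$. The cost gap is $(R+1)/4$, which exceeds the printed bound of $2$ when $R>7$.

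## Appendix E. Results for Iterative Learning Control

**Proof of Theorem 3.** Here $S-\hat S=BR^{-1}(B-\hat B)^\top$, and the middle term of (5) is $(\hat A-A)^\top WA$. Suppose that (3) holds and $\|X-P\|\le\lambda$. By Lemma 6, $P_t^{\mathsf{ILC}}$ is defined, and (4), (5) and Lemma 6 give

$$\|P_t^\star-P_t^{\mathsf{ILC}}\|\le\frac{ap}{1-\gamma}\big(a\|GB\|\rho\epsilon_B+\epsilon_A\big)+\frac{2\kappa}{1-2\gamma}\,a(a+\epsilon_A)\|X-P\|.\tag{6}$$

*(a)* Assumption 3 is (3) with $\gamma=0$. Since $\|GB\|\le pb$, (6) implies (2).

*(b)* At the exact model, the ILC recursion is the optimal one. By continuity of its finitely many steps, it is defined and satisfies $\|X-P\|\le\lambda$ at every $t$ once the errors are small. It remains to find a threshold for each fixed $t$.

If $A=0$, then $P_t^{\mathsf{ILC}}=P_t^\star=Q$. If $B=0$, then $\hat S=0$ and the argument for (a) applies. So assume $a,b>0$.

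Apply $\alpha^\top\beta\ge-\|\alpha-\beta\|^2/4$ to $\alpha=R^{-1/2}B^\top x$ and $\beta=R^{-1/2}\hat B^\top x$. This gives (3) with $\gamma=p\rho\epsilon_B^2/4$. Once $\gamma\le1/4$, (6) implies (2) with $c=4\kappa$, provided that

$$\gamma\,(apb\rho\epsilon_B+\epsilon_A)\le a\rho\epsilon_B\,(pb-\|GB\|).$$

As $\gamma$ is quadratic in $\epsilon_B$, this holds for all small errors if $\|GB\|<pb$.

To check the strict inequality, choose a unit vector $u$ such that $v=GBu$ has norm $\|GB\|>0$. Then $v^\top P^{-1}v+v^\top Sv=v^\top Bu$. The left side is positive, so $B^\top v\ne0$ and hence $v^\top Sv>0$. Thus $\|v\|^2/p<b\|v\|$, as required. ∎

## Appendix F. Scalar Example Attaining the Bounds

The example extends that of Vemula et al., who take $\hat B_t=0$.

**Proof of Proposition 4.** With $e=X-p$, identity (5) reads

$$\hat P_t-P_t^\star=\frac{a^2p^2(S-\hat S)}{(1+Sp)(1+\hat Sp)}+\frac{(\hat A\tilde A-a^2)\,p}{1+\hat Sp}+\frac{\hat A\tilde A\,e}{(1+\hat Sp)(1+\hat S(p+e))}.$$

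For both recursions, $0\le\hat S\le S$ and $\hat A\tilde A\ge a^2$. Backward induction from $e=0$ therefore shows that every step is defined and that $e$ and all three terms are nonnegative.

If $e\le\max\{p,1/p\}$, each denominator is at most $D^2$. Moreover $\kappa=1$, and

$$S-\hat S\ge\rho b\epsilon_B\ge\tfrac13\rho\,(2b\epsilon_B+\epsilon_B^2).$$

So each numerator is at least a quarter of the corresponding term in (1) or (2). Summing the three terms proves the claim. ∎
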